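\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathfrak M}
\newcommand{\no}{n_{\rm out}}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\par\noindent}

\title{Gaussian rates in the exponential loss: tuning-free regression under symmetric noise for every design and every convex model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust regression aims to keep the accuracy of the Gaussian model when the noise is far from Gaussian. The Exponential Lasso pursues this aim assuming only that the errors are symmetric and have some mass near zero. We prove that this assumption suffices for every design and every convex model, provided that accuracy is itself measured in the exponential loss. For each convex set of mean vectors we construct one estimator that uses no information about the noise. Simultaneously at all scales $c$, its loss is at most a universal constant times $p_c^{-2}$ times the Gaussian minimax risk at noise level $c$, up to a dimension-free remainder. Here $p_c$ is the smallest probability that an error lies in $[-c,c]$. No moment, boundedness, eigenvalue or leverage condition is imposed, and no logarithm of the sample size is lost. In particular, the minimax loss of a linear model of rank $d$ has order $c^2d$ for every design matrix when $p_c$ is a fixed constant. The method also covers sparse regression, adversarial responses, and prediction under an arbitrary covariate distribution. Penalized minimization of the exponential loss attains the same rate when most errors are small, whereas every convex loss fails on some design.
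\end{abstract}

\section{Introduction}

The Gaussian regression model is well understood. A linear model of rank $d$ can be fitted with total squared error $\sigma^2d$, whatever the design matrix. More generally, the minimax risk over any convex set of mean vectors is known up to constants \cite{neykov}. A basic question of robust statistics is how much of this accuracy survives heavy tails and outliers.

Mai \cite{mai} studies this question for the Exponential Lasso, which combines an $\ell_1$ penalty with the bounded loss
\[
\ell_\tau(r)=\tau^{-1}\big(1-e^{-\tau r^2/2}\big).
\]
The goal there is the Gaussian rate under a very weak condition: the errors are symmetric and fall in some interval $[-c,c]$ with positive probability. The analysis follows \cite{loh}. It needs a bounded design with a restricted eigenvalue condition, and it concerns minimizers already known to be near the truth. Data-driven tuning of $\tau$ is left open.

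Other work with noise of this generality also restricts the problem. Huber regression attains the Gaussian rate for well-spread designs \cite{dns,dlnnst}, and has been analyzed over bounded parameter sets through their Gaussian complexity \cite{dnns}. Constrained quantile estimators satisfy bounds in terms of a Rademacher width localized in a Huber-type loss \cite{padilla}. That width must be evaluated model by model, and it is not controlled by the Gaussian risk. The $\rho$-estimators of Baraud, Birg\'e and Sart \cite{bbs} need neither moments nor boundedness. They do need a model for the error density, and their general bounds for regression lose a logarithmic factor. Minimax results for star-shaped models assume moment or tail conditions \cite{ppn,lineykov}. For the exponential loss itself, the optimal bounds of \cite{hns} require a sub-Gaussian design and a finite variance.

In this work we remove these restrictions together. Errors have to be measured in a bounded loss, since a parameter that affects a single observation cannot be protected from an outlier. We use the exponential loss, or equivalently the squared error truncated at a level $c$. Let $\MM(\Theta,c)$ be the minimax squared risk over a set $\Theta\subset\R^n$ under $N(0,c^2I)$ noise. Our main result is that, for \emph{every convex} $\Theta$, an estimator depending on $\Theta$ alone satisfies
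\[
\sum_{i=1}^n\min\{c^2,(\widehat\theta_i-\theta_i^*)^2\}
\;\le\;\frac{C}{p_c^2}\Big\{\MM(\Theta,c)+c^2\log\frac3\delta+c^2\log\log\frac{e^e}{p_c}\Big\}
\qquad\text{for all }c>0,
\]
with probability at least $1-\delta$, under all independent symmetric errors. Here $p_c=\min_i\PP(|\varepsilon_i|\le c)$. Every minimax upper bound for a convex Gaussian model therefore transfers to this setting. To our knowledge the bound is new even for linear models. The result is statistical, and we make no claim of efficient computation.

The difficulty is that a ball of the truncated loss is unbounded. It contains vectors with a few huge coordinates, on which the local Euclidean geometry governing $\MM$ gives no direct information. We handle this in two steps. First, a clipped linear subspace has local entropy proportional to its dimension, for every design (Lemma~\ref{lem:entropy}). Second, a convex set of small Gaussian risk lies near a few affine subspaces of small dimension (Lemma~\ref{lem:flats}).

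Section~\ref{sc_method} presents the estimator and its guarantees. Section~\ref{sc_exp} treats direct minimization of the exponential loss. Section~\ref{sc_sharp} shows which features of the result cannot be improved, and Section~\ref{sc_disc} concludes. The proofs of the theorems and corollaries are in Appendix~\ref{sc_proofs}.

\section{Model and method}\label{sc_method}

\subsection{Model and loss}

We consider
\begin{equation}\label{eq:model}
y=\theta^*+\varepsilon,\qquad \theta^*\in\Theta\subset\R^n .
\end{equation}
Linear regression with a fixed design $X$ corresponds to $\theta^*=X\beta^*$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ is a universal constant that may change from line to line. A \emph{flat} is an affine subspace. As is customary, we leave questions of measurability aside. Put $L(x)=\log(e+\log x)$ for $x\ge1$. Let $\varphi(x)=\max\{-1,\min\{1,x\}\}$, applied to vectors coordinatewise, and define the metrics
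\[
d_c(u,v)=c\,\Big\|\varphi\Big(\frac{u-v}{c}\Big)\Big\|,
\qquad\text{so that}\qquad
d_c(u,v)^2=\sum_i\min\{c^2,(u_i-v_i)^2\}.
\]
These are equivalent to the exponential loss: for $c=\tau^{-1/2}$,
\begin{equation}\label{eq:equiv}
\tfrac13\,d_c(u,v)^2\le\sum_i\ell_\tau(u_i-v_i)\le d_c(u,v)^2 .
\end{equation}
Our benchmark is
\[
\MM(\Theta,c)=\inf_{\widetilde\theta}\sup_{\theta\in\Theta}\E\|\widetilde\theta(\theta+cg)-\theta\|^2,\qquad g\sim N(0,I_n).
\]

\subsection{The estimator}

A \emph{sieve} is a countable family of flats $V_j$ with numbers $D_j\ge1+\dim V_j$ such that $\sum_je^{-D_j}\le1$, as in model selection \cite{bbm}. The complexity of a vector $v$ at scale $c$ is
\[
K_c(v)=\inf_j\inf_{u\in V_j}\big\{D_j+c^{-2}d_c(u,v)^2\big\}.
\]
Let $W_{jk}$ be the linear span of $V_j-V_k$. Put $D_{jk}=D_j+D_k\ge\dim W_{jk}$ and $N_{jk}(x)=\max\{\|\varphi(x)\|,\sqrt{D_{jk}}\}$. For a residual vector $r$, define
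\begin{equation}\label{eq:Lambda}
\Lambda(r)=\sup_{j,k}\ \sup_{x\in W_{jk}}\ \sup_{c>0}
\left[\frac{\langle\varphi(x),\varphi(r/c)\rangle}{N_{jk}(x)}
-C_0\sqrt{D_{jk}+L\Big(\frac{N_{jk}(x)}{\sqrt{D_{jk}}}\Big)}\,\right]_+ .
\end{equation}
Here $C_0=2C_1$, where $C_1$ is the universal constant of Lemma~\ref{lem:process}.

To a convex set $\Theta$ we attach the following sieve. For each $\mu\in\{1,2,4,\dots\}$, take at most $e^{130\mu}$ flats of dimension at most $780\mu$, chosen to minimize the largest Euclidean distance from a point of $\Theta$ to their union. (The minimum is attained; see Step A in the proof of Lemma~\ref{lem:flats}.) Give each of these flats the value $D_j=800\mu$. The estimator is any $\widehat\theta\in\Theta$ with
\begin{equation}\label{eq:est}
\Lambda(y-\widehat\theta)\le\inf_{v\in\Theta}\Lambda(y-v)+1 .
\end{equation}

\paragraph{Some intuition.}
Huber's estimating equations ask the clipped residuals to be uncorrelated with each direction $x$ of the model. A direction concentrated on a few observations then gives these observations control of the fit. In \eqref{eq:Lambda} the direction is clipped as well, which limits leverage separately in each direction. The criterion draws on regression depth \cite{rh} and on the additive calibration of multiscale tests \cite{ds}.

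\subsection{Statistical guarantee}

\begin{assume}[Noise]\label{asm:noise}
The errors $\varepsilon_i$ are independent and symmetric about $0$. We write $p_c=\min_i\PP(|\varepsilon_i|\le c)$.
\end{assume}

\begin{assume}[Outliers]\label{asm:out}
The observed vector $y$ differs from $\theta^*+\varepsilon$ in at most $\no$ coordinates. Their positions and values may depend on $\varepsilon$.
\end{assume}

\paragraph{Discussion of the assumptions.}
Assumption~\ref{asm:noise} is the condition of \cite{mai}, without identical distributions and without a prescribed scale. In this section the errors may even take the values $\pm\infty$, with $\varphi(\pm\infty)=\pm1$. Neither $p_c$ nor $\no$ is known to the estimator. All bounds are void at scales where $p_c=0$.

\begin{theorem}[Every convex model]\label{thm:main}
Let $\Theta\subset\R^n$ be convex, $\theta^*\in\Theta$ and $t>0$. Under Assumptions~\ref{asm:noise}--\ref{asm:out}, with probability at least $1-3e^{-t}$, the estimator \eqref{eq:est} satisfies, simultaneously for all $c>0$,
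\[
d_c(\widehat\theta,\theta^*)^2\le\frac{C}{p_c^2}\Big\{\MM(\Theta,c)+c^2\big(t+\no+L(1/p_c)\big)\Big\}.
\]
\end{theorem}

For the column space of any matrix of rank $d$ we have $\MM(\Theta,c)=c^2d$. The theorem applies equally to $\ell_1$-constrained regression, shape constraints, trend filtering and nuclear-norm balls. It follows from an inequality valid for every sieve.

\begin{theorem}[Residual criterion]\label{thm:general}
Fix a sieve, $\theta^*\in\R^n$ and $t>0$. Under Assumptions~\ref{asm:noise}--\ref{asm:out}, with probability at least $1-3e^{-t}$, we have $\Lambda(y-\theta^*)\le C\sqrt{t+\no}$ and, for all $v\in\R^n$ and $c>0$,
\[
d_c(v,\theta^*)^2\le\frac{Cc^2}{p_c^2}\Big\{\Lambda(y-v)^2+K_c(v)+K_c(\theta^*)+t+\no+L(1/p_c)\Big\}.
\]
\end{theorem}

This covers the sparse model of \cite{mai}, with unknown sparsity and no condition on the design.

\begin{corollary}[Sparse regression]\label{cor:sparse}
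Let $X\in\R^{n\times p}$ be arbitrary and $\theta^*=X\beta^*$ with $\|\beta^*\|_0=s$. Put $D(s)=1+2s\log(ep/s)$ and $D(0)=1$. Use the sieve of column spaces of $X_S$, $S\subset\{1,\dots,p\}$, with values $D(|S|)$. Let $\widehat\beta$ minimize $\Lambda(y-X\beta)+\sqrt{D(\|\beta\|_0)}$ to within $1$. Under Assumptions~\ref{asm:noise}--\ref{asm:out}, with probability at least $1-3e^{-t}$, for all $c>0$,
\[
d_c(X\widehat\beta,X\beta^*)^2\le\frac{Cc^2}{p_c^2}\big\{D(s)+t+\no+L(1/p_c)\big\}.
\]
\end{corollary}

A response that is missing at random can be regarded as an infinite symmetric error. Theorem~\ref{thm:main} therefore also gives prediction at new points.

\begin{corollary}[Random design]\label{cor:random}
Let $\mathcal F$ be a convex class of real functions and $f^*\in\mathcal F$. Let $(X_i,Y_i)_{i\le n+1}$ be i.i.d.\ with $Y_i=f^*(X_i)+\varepsilon_i$, where $\varepsilon_i$ is symmetric given $X_i$. Put $p_c=\operatorname{ess\,inf}\PP(|\varepsilon_1|\le c\mid X_1)$ and $\Theta_X=\{(f(X_i))_{i\le n+1}:f\in\mathcal F\}$. There is a randomized predictor $\widehat f$, depending only on $\mathcal F$ and the first $n$ pairs, such that for all $c>0$
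\[
\E\min\big\{c^2,(\widehat f-f^*)^2(X_{n+1})\big\}\le\frac{C}{np_c^2}\big\{\E\,\MM(\Theta_X,c)+c^2L(1/p_c)\big\}.
\]
\end{corollary}

For linear functions on $\R^d$ this is the rate $d/n$, under an arbitrary covariate distribution. The distribution-free bounds of \cite{mvz} concern the untruncated loss and allow misspecification, but they require $\E[Y^2\mid X]$ to be bounded.

\section{Minimizing the exponential loss}\label{sc_exp}

When most errors are small, the exponential loss can be minimized directly, with a complexity penalty in place of the $\ell_1$ penalty.

\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{asm:noise}--\ref{asm:out} hold with finite errors, and suppose that
\[
0<\kappa\le(2-\tfrac32\tau c^2)\,p_c-1\qquad\text{for some }c>0 .
\]
Fix a sieve. Let $\widehat\theta$ minimize $\sum_i\ell_\tau(y_i-v_i)+C_2D_j/(\kappa\tau)$ over $j$ and $v\in V_j$, to within $1/\tau$, where $C_2$ is a suitable universal constant. Then, with probability at least $1-2e^{-t}$,
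\[
\sum_i\ell_\tau(\widehat\theta_i-\theta_i^*)\le\frac{C}{\kappa^2\tau}\Big\{K_{1/\sqrt\tau}(\theta^*)+t+\no+L(1/\kappa)\Big\}.
\]
For the sieve of a convex set $\Theta\ni\theta^*$, we have $K_{1/\sqrt\tau}(\theta^*)\le C\{1+\tau\,\MM(\Theta,\tau^{-1/2})\}$. For the sparse sieve, $K_{1/\sqrt\tau}(X\beta^*)\le D(s)$.
\end{theorem}

\paragraph{Convex losses fail.}
Let $\rho$ be even, convex and nonconstant. Take one covariate $(A,1,\dots,1)$ and $\beta^*=0$. Let $\varepsilon_1=\pm M$ with probability $1/20$ each, and let all errors vanish otherwise. If $\varepsilon_1=M$, the right derivative at $\beta=c$ of
\[
\rho(M-A\beta)+(n-1)\rho(\beta)+\lambda|\beta|
\]
is negative when $A$ and then $M$ are large. The case $\varepsilon_1=-M$ is symmetric. So with probability $1/10$ the minimizer has $d_c^2=nc^2$, although $d=1$ and $p_c\ge0.9$.

\paragraph{A positive central mass is not enough for the exponential loss.}
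In the location model, let the error be $0$ with probability $p_0<1/3$ and $\pm M$ otherwise. For fixed $\tau$ and large $M$, the mean of $\exp(-\tau(\varepsilon-v)^2/2)$ is at least $(1-p_0)/2$ at $v=M$. On $|v|\le M/2$ it is at most $p_0+e^{-\tau M^2/8}$, which is smaller. The minimizer is therefore inconsistent. The cause is the negative curvature of $\ell_\tau$ at large residuals, a contribution that is omitted in Step B of the proof of Theorem~1 of \cite{mai}. We do not use that theorem. The estimator \eqref{eq:est} avoids the problem because $\varphi$ is monotone.

\section{Sharpness}\label{sc_sharp}

\paragraph{The rate and the factor $p_c^{-2}$.}
Let $X$ have rank $d$ and leverages $h_i$. Take $N(0,\sigma^2)$ errors with $\sigma^2\max_ih_i\le c^2$. Increasingly diffuse Gaussian priors show that the minimax value of $\E d_c^2$ is at least
\[
\sum_i\E\min\{c^2,\sigma^2h_ig_1^2\}\ge\sigma^2d\ \E\min\{1,g_1^2\}\ge\sigma^2d/2 .
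\]
The choice $\sigma=c$ is always allowed. So for each fixed $p_0\le2/3$, the minimax risk over symmetric noise with $p_c\ge p_0$ has order $c^2d$ \emph{for every design}. If $p_0\le1/3$ and $\max_ih_i\le9p_0^2$, take $\sigma=c/(3p_0)$. Then $p_c\ge p_0$ and the lower bound is $c^2d/(18p_0^2)$.

\paragraph{Convexity cannot be dropped.}
For $\Theta=\{0,M\}^n$, the risk $\MM(\Theta,c)$ tends to $0$ as $M\to\infty$. Let the errors equal $-M,0,M$ with probabilities $\frac14,\frac12,\frac14$. For $M\ge2c$, the Bayes value of $\E d_c^2$ under the uniform prior is at least $nc^2/4$.

\paragraph{The Gaussian benchmark cannot be truncated too.}
Let $c=1$, $N=\lceil e^{4k}\rceil$ and $M=k^{3/4}$, with $k$ large. Let $B_1,\dots,B_N$ be disjoint blocks of $k$ coordinates, and put
\[
\Theta=\Big\{\Big(\sum_ja_j\mathbf 1_{B_j},\,Ma\Big):a\text{ a probability vector in }\R^N\Big\}.
\]
Under Gaussian noise, fit the last $N$ coordinates in sup-norm. This gives $\E\|\widehat a-a\|_\infty\le C\sqrt k/M$, and so
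\[
\E d_1^2\le2k\,\E\|\widehat a-a\|_\infty+2M\le Ck^{3/4}.
\]
Under standard Cauchy noise, two vertices of $\Theta$ have Kullback--Leibler divergence $2k\log\frac54+2\log(1+M^2/4)\le k$, and $d_1^2\ge2k$ between them. Fano's inequality gives a minimax risk of at least $k/4$. Heavy tails can thus raise the truncated risk polynomially. By Theorem~\ref{thm:main}, they cannot raise it beyond the order of the ordinary Gaussian risk.

\section{Discussion and Conclusion}\label{sc_disc}

Symmetry and a positive central mass are enough to recover the Gaussian minimax rate in the exponential loss. This holds for every design and every convex model, and it needs no tuning to the noise.

Three limitations remain. The criteria are nonconvex, the constants are large, and we give no polynomial-time algorithm. The bound is sharp for linear models, but for a particular convex set the truncated risk may be smaller than $\MM(\Theta,c)$. Finally, we do not know whether the iterated logarithm $L(1/p_c)$ is a necessary cost of adaptation.

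\appendix
\section{Proof}\label{sc_proofs}

Besides standard inequalities (Fano, Sudakov, L\'evy, and the tail form of Dudley's bound; see \cite{lt,vershynin}), we use two published results.
\begin{itemize}
\item[(H)] \cite{haussler} A class of $[-1,1]$-valued functions of pseudo-dimension at most $d$, $d\ge1$, can be covered by $(C/\delta)^{Cd}$ balls of radius $\delta\le1$ in $L_2$ of any probability measure.
\item[(P)] \cite[Chapter 7]{pisier} For every symmetric convex body $Z\subset\R^D$ there is a centred ellipsoid $\mathcal E$ such that, for all $t\ge1$, $Z$ is covered by $e^{CD/t}$ translates of $t\mathcal E$, and $\mathcal E$ is covered by $e^{CD/t}$ translates of $tZ$.
\end{itemize}

\subsection{Entropy of a clipped subspace}

Applied directly, (H) would put a factor $\log n$ in the next bound.

\begin{lemma}\label{lem:entropy}
Let $f_i:\R\to[-1,1]$ be nondecreasing and $1$-Lipschitz, and write $f(x)=(f_i(x_i))_i$. Let $R>0$ and $\lambda\ge2$. Let $P$ be a finite subset of a flat of dimension at most $d$, such that
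\[
\|\varphi(x-x')\|\le R,\qquad\|f(x)-f(x')\|>R/\lambda\qquad\text{for all distinct }x,x'\in P .
\]
Then $\log|P|\le Cd\log\lambda$.
\end{lemma}

\begin{proof}
For $d=0$ there is at most one point. For $d\ge1$ we construct a configuration of the same kind, with parameters $(\lfloor d/2\rfloor,4\lambda)$ and at least $\lambda^{-Cd}|P|$ points. This suffices, since $\sum_jd2^{-j}\log(4^j\lambda)\le Cd\log\lambda$.

Put $\eta=R/\lambda$. Translating $P$ and the $f_i$, assume $0\in P$. Write each $x\in P$ as $x_i=a_i^\top\beta$, with fixed $a_i\in\R^d$ and $\beta=\beta(x)\in\R^d$. Choose $\nu>0$ such that $\nu\|\beta(x)\|^2\le R^2$ on $P$.

\step{Step A --- Reducing leverage.}
We reweight the rows as in \cite{cohen}. For weights $w_i$, put
\[
M=\nu I+\sum_iw_i^2a_ia_i^\top,\qquad u_i=w_iM^{-1/2}a_i,\qquad b=\frac{d}{64R^2}.
\]
Start with $w_i=1$, and halve $w_i^2$ whenever $\|u_i\|^2>b$. Each operation multiplies $\det M$ by $1-\|u_i\|^2/2<1-b/2$. Since $\det M\ge\nu^d$, the process stops. As $M$ only decreases, every altered row ends with $\|u_i\|^2>b/2$. Moreover
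\[
\nu M^{-1}+\sum_iu_iu_i^\top=I,
\]
so $\sum_i\|u_i\|^2\le d$. The set $J$ of altered rows therefore has $|J|\le2d/b=128R^2$. With $\gamma=M^{1/2}\beta$ we have $u_i^\top\gamma=w_ix_i$.

\step{Step B --- The altered rows.}
The functions $i\mapsto f_i(a_i^\top\beta)$ form a class of pseudo-dimension at most $d$, because each $f_i$ is monotone. By (H), after keeping a fraction $\lambda^{-Cd}$ of $P$, the restrictions of the vectors $f(x)$ to $J$ are within $\eta/4$ of one another.

\step{Step C --- A common quadratic form.}
The set $S(x)=\{i:|x_i|>1\}$ has at most $R^2$ elements. Make $q=64d$ independent draws. Each equals $i$ with probability $\|u_i\|^2/d$ and is void with the remaining probability. Define
\[
G_x=\nu M^{-1}+\frac dq\sum_{\text{draws }i\notin S(x)}\frac{u_iu_i^\top}{\|u_i\|^2}.
\]
Then $\E G_x=I-B$, where $B=\sum_{i\in S(x)}u_iu_i^\top$. Since $0\preceq B\preceq I$, we have $\|B\|_F^2\le\operatorname{tr}B\le bR^2=d/64$. Also $\E\|G_x-\E G_x\|_F^2\le d^2/q=d/64$, and
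\[
\E\,\gamma^\top G_x\gamma=\nu\|\beta\|^2+\sum_{i\notin S(x)}w_i^2x_i^2\le2R^2 .
\]
By Markov's inequality, with probability at least $1/2$,
\[
\|G_x-I\|_F^2\le d/8,\qquad\gamma^\top G_x\gamma\le8R^2 .
\]
Fix draws for which this holds for half of the remaining points. The matrix $G_x$ now takes at most $2^q$ values. Keep the points that have the most frequent value $G$.

\step{Step D --- Halving the dimension.}
Let $E$ be spanned by the eigenvectors of $G$ with eigenvalue below $1/2$. Then $\dim E\le d/2$, and the component of $\gamma$ orthogonal to $E$ has norm at most $4R$. After keeping a further fraction $(1+64\lambda)^{-d}$, these components lie in one ball of radius $\eta/8$.

The map $\gamma\mapsto(u_i^\top\gamma)_{i\notin J}$ is a linear contraction that sends $\gamma$ to $x_{J^c}$. So each remaining $x_{J^c}$ is within $\eta/8$ of a point $\widetilde x$ in one fixed flat of dimension at most $d/2$. For distinct remaining points, on the coordinates $J^c$,
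\[
\|f(\widetilde x)-f(\widetilde x')\|>\eta-\frac\eta4-\frac\eta4=\frac{2R}{4\lambda},
\qquad\|\varphi(\widetilde x-\widetilde x')\|\le R+\frac\eta4\le2R .
\]
This is the required configuration.
\end{proof}

\begin{lemma}\label{lem:process}
Let $W\subset\R^n$ be a linear subspace of dimension at most $D$, with $D\ge1$, and put $N(x)=\max\{\|\varphi(x)\|,\sqrt D\}$. Let $h_i:\R\to\R$ vanish at $0$ and have Lipschitz constant and total variation at most $2$. Let $\xi_i\in[-1,1]$ be independent and centred. With probability at least $1-e^{-t}$, for all $x\in W$,
\[
\Big|\sum_i\xi_ih_i(x_i)\Big|\le C_1N(x)\sqrt{D+t+L\big(N(x)/\sqrt D\big)} .
\]
\end{lemma}

\begin{proof}
Since $|h_i|\le2|\varphi|$, the set $H_R=\{h(x):x\in W,\ \|\varphi(x)\|\le R\}$ lies in the ball of radius $2R$. It also contains $0$. Each $h_i/2$ is a difference of two nondecreasing $1$-Lipschitz functions with values in $[-1,1]$. By Lemma~\ref{lem:entropy}, the entropy of $H_R$ at radius $\eta\le2R$ is at most $CD\log(CR/\eta)$. Dudley's bound gives
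\[
\sup_{z\in H_R}|\langle\xi,z\rangle|\le CR\sqrt{D+u}
\]
with probability at least $1-2e^{-u}$. Take a union bound over $R=2^j\sqrt D$, $j\ge0$, with $u=t+1+2\log(j+2)$. For each $x$, use the least such $R\ge N(x)$.
\end{proof}

We will absorb the term $L$ through the inequality
\begin{equation}\label{eq:L}
L(N)\le L(1/p)+pN\qquad(N\ge1,\ 0<p\le1).
\end{equation}
It holds because $e+\log N\le(e+\log(1/p))(1+pN)$.

\subsection{Approximation of a convex set by flats}

\begin{lemma}\label{lem:flats}
Let $\Theta$ be convex with $\MM(\Theta,c)\le\mu c^2$, where $\mu\ge1$. Then $\Theta$ lies within Euclidean distance $Cc\sqrt\mu$ of a union of at most $e^{130\mu}$ flats of dimension at most $780\mu$.
\end{lemma}

The estimate \eqref{eq:Phi} below is a weak form of an estimate of Milman and Szarek \cite{ms}. Iterating such an estimate over scales is an idea from \cite{ams}.

\begin{proof}
\step{Step A --- Reduction to one contraction step.}
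Put $r_0=c\sqrt{8\mu}$ and $m=130\mu$. Suppose that $N\ge2$ points of $\Theta$ lie in a ball of radius $2r$, with $r\ge r_0$, and are more than $r$ apart. Shrinking towards one of them gives $N$ points of $\Theta$ with mutual distances in $(r_0,4r_0]$. Fano's inequality yields
\[
\mu c^2\ge\frac{r_0^2}4\Big(1-\frac{64\mu+\log2}{\log N}\Big),
\]
so $\log N\le m$. We now take $r_0$ as the unit of length. Then
\begin{equation}\label{eq:doubling}
\text{for }r\ge1,\text{ the part of $\Theta$ in any ball of radius $2r$ is covered by $e^m$ balls of radius $r$.}
\end{equation}

Any sequence of flats has a subsequence that either converges or leaves every bounded set. Coverings by a bounded number of neighbourhoods of flats therefore pass to the limit. This shows that best approximating families exist. It also lets us assume that $\Theta$ is compact, by exhausting a dense subset with polytopes contained in $\Theta$, which inherit \eqref{eq:doubling}.

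Call the closed $\rho$-neighbourhood of a flat of dimension at most $6m$ a \emph{$\rho$-tube}. We prove the following for all $\rho\ge\rho_0$, a large universal constant.
\begin{quote}
The intersection $\Theta'$ of $\Theta$ with a $\rho$-tube is covered by at most $\exp(m\rho^{-1/40})$ tubes of radius $\rho/2$.
\end{quote}
Start from a ball of radius $2^J\rho_0$ containing $\Theta$, and iterate. Since $\sum_{j\ge1}(2^j\rho_0)^{-1/40}\le1$, we end with at most $e^m$ tubes of radius $\rho_0$, as required.

\step{Step B --- Entropy across the tube.}
Translate so that the axis of the tube is a linear subspace $F$. Let $Y$ and $Q$ be the orthogonal projections of $\Theta'$ on $F$ and $F^\perp$. Take points $x_l\in\Theta'$ whose projections on $F^\perp$ form a maximal subset $\mathcal N\subset Q$ with mutual distances greater than $6$.

With $\epsilon=1/\rho$, each set $(1-\epsilon)P_Fx_l+\epsilon Y$ lies in $Y$ and has relative volume at least $\epsilon^{6m}$. So some point of $Y$ belongs to at least $\epsilon^{6m}|\mathcal N|$ of these sets. For those $l$, there are $x_l'\in\Theta'$ such that the points $(1-\epsilon)x_l+\epsilon x_l'\in\Theta'$ all have the same projection on $F$. These points lie in a ball of radius $\rho$ and are more than $6-4\epsilon\rho=2$ apart. By \eqref{eq:doubling} there are at most $(2\rho)^{2m}$ of them. Hence
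\[
\log|\mathcal N|\le k:=10m\log\rho .
\]

\step{Step C --- A Gaussian estimate.}
Let $T=\operatorname{conv}\mathcal N\subset Q$, with support function $h_T$ and nearest-point map $\Pi$. Put $\lambda=\sqrt{k/\rho}$. By Brouwer's theorem, some $z\in T$ satisfies $\E\,\Pi(z+g/\lambda)=z$. Take $z$ as the origin. Then $Q$ lies in the ball of radius $2\rho$, and $a(g)=\lambda\Pi(g/\lambda)$ has mean zero. The optimality condition for $\Pi$ gives
\[
\Phi(g):=\max_{x\in T}\Big\{\langle g,x\rangle-\frac\lambda2\|x\|^2\Big\}=h_T(g-a(g))+\frac{\|a(g)\|^2}{2\lambda},
\]
and both terms on the right are nonnegative.

We bound $\Phi$ by Maurey's sampling argument. Each $x\in T$ is the mean of an average $u$ of $q=\lceil\rho\rceil$ i.i.d.\ points of $\mathcal N$, with $\E\|u\|^2\le\|x\|^2+4\rho$. Restricting the maximum to such averages thus loses at most $2\lambda\rho$. There are at most $e^{kq}$ averages. Each lies in $Q$, so it equals $v+e$ with $v\in\mathcal N$ and $\|e\|\le6$. Therefore
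\[
\Phi(g)\le\max_{v\in\mathcal N}\Big\{\langle g,v\rangle-\frac\lambda4\|v\|^2\Big\}+\max_e\langle g,e\rangle+18\lambda+2\lambda\rho .
\]
The first maximum has mean at most $2k/\lambda$, by the exponential moment bound with parameter $\lambda/2$. The second has mean at most $6\sqrt{2kq}$. Hence
\begin{equation}\label{eq:Phi}
\E\Phi\le C\sqrt{k\rho},\qquad\E h_T(g-a(g))\le C\sqrt{k\rho},\qquad\E\|a(g)\|^2\le Ck .
\end{equation}

\step{Step D --- Smaller radius, larger dimension.}
Let $Ag$ be the first Hermite component of $a$, so that $\|A\|_F^2\le Ck$. Let $U_s$ be the Ornstein--Uhlenbeck averaging operator, which multiplies the $j$th Hermite component by $s^j$. Since $\E a=0$, we have $s^{-1}U_sa(g)=Ag+r(g)$ with $\E\|r\|^2\le Cs^2k$. Thus
\[
(I-A)g=s^{-1}U_s(\mathrm{id}-a)(g)+r(g).
\]
Take $s=\rho^{-1/4}$. Sublinearity of $h_T$, Jensen's inequality and \eqref{eq:Phi} give
\[
\E h_T((I-A)g)\le Cs^{-1}\sqrt{k\rho}+C\rho s\sqrt k\le C\rho^{3/4}\sqrt k .
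\]
Put $M=(I-A)^\top$. By Sudakov's inequality, $MT$ is covered by $\exp(Ck\rho^{-1/4})$ balls of radius $\rho^{7/8}$.

Let $F_1$ be spanned by the right singular vectors of $M$ with singular value below $1/2$. On $F_1$ we have $\|A^\top x\|\ge\|x\|/2$, so $\dim F_1\le4\|A\|_F^2\le Ck$. For every $x$ we have $\operatorname{dist}(x,F_1)\le2\|Mx\|$. Since $Q$ is within distance $6$ of $T$, the set $\Theta'$ lies within $\rho_1=10\rho^{7/8}$ of at most $\exp(Ck\rho^{-1/4})$ translates of $F+F_1$.

\step{Step E --- Restoring the dimension.}
Fix one such translate. Let $\Theta''$ be the part of $\Theta$ within $\rho_1$ of it, and let $Y'$ be the orthogonal projection of $\Theta''$ on it. Put $D=\dim Y'\le Ck$. If $D=0$, one tube covers $\Theta''$. Otherwise apply (P) to $Z=Y'-Y'$ with $t=\rho^{1/32}$, and write $e^h$ for the covering bound, so that $h\le Ck/t$. Let $j$ be the number of semi-axes of $\mathcal E$ of length at least $R=8t^2\rho_1$. We claim that $j\le6m$.

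The ellipsoid contains $2^j$ points of norm at most $R$ that are more than $R/2$ apart. A translate of $tZ$ contains a fraction $e^{-h}$ of them. So $Z$ contains a set $\mathcal A$ of at least $2^je^{-h}$ points that lie in a ball of radius $R/t$ and are more than $R/(2t)$ apart.

If $x=y_1-y_2$ with $y_1,y_2\in Y'$, then $y+x/t\in Y'$ for all $y$ in $(1-1/t)Y'+y_2/t$. This subset of $Y'$ has relative volume $(1-1/t)^D\ge e^{-2D/t}$. By averaging over $y$, some translate of $\mathcal A/t$ has at least $2^je^{-h-2D/t}$ points in $Y'$. Choose a preimage in $\Theta''$ for each. These preimages lie in a ball of radius $9\rho_1$ and are more than $4\rho_1$ apart. By \eqref{eq:doubling} there are at most $e^{3m}$ of them. For $\rho\ge\rho_0$ we have $h+2D/t\le m$, so $j\le4m/\log2\le6m$.

Now $Y'$ is covered by $e^h$ translates of $t\mathcal E$, each within $tR$ of a flat of dimension $j$. So $\Theta''$ is covered by $e^h$ tubes of radius
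\[
tR+\rho_1\le90\rho^{31/32}\le\rho/2 .
\]
The logarithm of the total number of tubes is at most $Ck\rho^{-1/4}+Ck\rho^{-1/32}\le m\rho^{-1/40}$. This proves the claim in Step A.
\end{proof}

\subsection{Proofs of the main results}

In what follows, write $\varepsilon_i=s_i|\varepsilon_i|$ with independent fair signs $s_i$ that are independent of the magnitudes.

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
Changing $\no$ coordinates of $r$ changes $\Lambda(r)$ by at most $2\sqrt{\no}$, by the Cauchy--Schwarz inequality. We may therefore assume $y=\theta^*+\varepsilon$. Abbreviate $D=D_{jk}$ and $N=N_{jk}(x)$.

\step{Step A --- The criterion at the truth.}
Condition on the magnitudes, and order them decreasingly. For every $c$, the vector $\varphi(\varepsilon/c)$ is a convex combination of $0$ and the partial sums $(s_1,\dots,s_l,0,\dots,0)$. The map
\[
z\mapsto\sup_{x\in W_{jk}}\frac{|\langle\varphi(x),z\rangle|}{C_1N\sqrt{2D+t+L(N/\sqrt D)}}
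\]
is a seminorm. By Lemma~\ref{lem:process}, it exceeds $1$ at $z=(s_1,\dots,s_n)$ with probability at most $e^{-t-D}$. By L\'evy's inequality, it exceeds $1$ at some partial sum with probability at most $2e^{-t-D}$. Since $\sum_{j,k}e^{-D_{jk}}\le1$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:score}
|\langle\varphi(x),\varphi(\varepsilon/c)\rangle|\le C_1N\sqrt{2D+t+L(N/\sqrt D)}
\qquad\text{for all }j,k,\ x\in W_{jk},\ c>0 .
\end{equation}
On this event $\Lambda(\varepsilon)\le C_1\sqrt t$.

\step{Step B --- Every direction contains enough small errors.}
Generate $|\varepsilon_i|$ by applying its quantile function to independent uniform variables $U_i$. Then $U_i\le p_c$ implies $|\varepsilon_i|\le c$. For each $l\ge0$, apply Lemma~\ref{lem:process} with $h_i=\varphi^2$, with $\xi_i=\mathbf 1\{U_i\le2^{-l}\}-2^{-l}$, and with $t+D+2\log(l+2)$ in place of $t$. Given $c$, use the $l$ with $p_c/2<2^{-l}\le p_c$. With probability at least $1-e^{-t}$, for all $j,k$, $x\in W_{jk}$ and $c$,
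\begin{equation}\label{eq:inliers}
\sum_{i:|\varepsilon_i|\le c}\varphi(x_i)^2\ge\frac{p_c}2\|\varphi(x)\|^2-CN\Gamma,
\qquad\Gamma=\sqrt{D+t+L(N/\sqrt D)+L(1/p_c)} .
\end{equation}

\step{Step C --- The criterion away from the truth.}
Assume \eqref{eq:score} and \eqref{eq:inliers}. Fix $v$, $c$, $u\in V_j$ and $u'\in V_k$. Put
\[
x=\frac{u-u'}c\in W_{jk},\qquad a=\frac{\theta^*-v}c-x,\qquad
A=\frac{d_c(\theta^*,u)+d_c(v,u')}c\ge\|\varphi(a)\| .
\]
Since $\varphi$ is nondecreasing and equals the identity on $[-1,1]$,
\[
\varphi(x_i)\Big\{\varphi\Big(\frac{\varepsilon_i}{2c}+\frac{x_i}2\Big)-\varphi\Big(\frac{\varepsilon_i}{2c}\Big)\Big\}\ge\frac12\varphi(x_i)^2\,\mathbf 1\{|\varepsilon_i|\le c\}.
\]
Also $|\varphi(z+a_i/2)-\varphi(z)|\le2|\varphi(a_i)|$ for all $z$. Together with \eqref{eq:score} and \eqref{eq:inliers}, these give
\[
\Big\langle\varphi(x),\varphi\Big(\frac{y-v}{2c}\Big)\Big\rangle\ge\frac{p_c}4\|\varphi(x)\|^2-2AN-CN\Gamma .
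\]
If $\|\varphi(x)\|\ge\sqrt D$, then $N=\|\varphi(x)\|$, and \eqref{eq:Lambda} yields $p_cN\le C\{\Lambda(y-v)+A+\Gamma\}$. By \eqref{eq:L},
\[
\Gamma\le\sqrt{D+t+2L(1/p_c)}+\sqrt{p_cN}.
\]
Absorbing the last term, we obtain
\[
p_c\|\varphi(x)\|\le C\Big\{\Lambda(y-v)+A+\sqrt{D+t+L(1/p_c)}\Big\}.
\]
This is also true when $\|\varphi(x)\|<\sqrt D$. Finally $d_c(v,\theta^*)\le c(\|\varphi(x)\|+A)$. Square, and take the infimum over $j,k,u,u'$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The family attached to $\Theta$ is a sieve, because $\sum_\mu e^{130\mu-800\mu}\le1$. Given $c$, take the least $\mu\in\{1,2,4,\dots\}$ with $\mu c^2\ge\MM(\Theta,c)$. Lemma~\ref{lem:flats} gives
\begin{equation}\label{eq:K}
\sup_{v\in\Theta}K_c(v)\le C\mu\le C\{1+c^{-2}\MM(\Theta,c)\}.
\end{equation}
On the event of Theorem~\ref{thm:general}, we have $\Lambda(y-\widehat\theta)\le1+C\sqrt{t+\no}$. Apply that theorem with $v=\widehat\theta$, and recall that $L\ge1$.
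\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:sparse}]
We have $\sum_Se^{-D(|S|)}\le e^{-1}\sum_{s\ge0}e^{-s}<1$ and $K_c(X\beta)\le D(\|\beta\|_0)$. On the event of Theorem~\ref{thm:general}, comparison with $\beta^*$ gives
\[
\Lambda(y-X\widehat\beta)+\sqrt{D(\|\widehat\beta\|_0)}\le C\sqrt{t+\no}+\sqrt{D(s)}+1 .
\]
Apply that theorem with $v=X\widehat\beta$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:random}]
We use a leave-one-out argument. Given $n+1$ pairs, hide each response independently with probability $1/2$, replacing it by $\pm\infty$ with a fair sign. Conditionally on the covariates, Assumption~\ref{asm:noise} holds with central mass at least $p_c/2$. Apply Theorem~\ref{thm:main} to $\Theta_X$ and integrate over $t$. The expected total loss is at most
\[
B=Cp_c^{-2}\{\E\,\MM(\Theta_X,c)+c^2L(1/p_c)\}.
\]
Let $I$ be an independent uniform index. Given that response $I$ is hidden, the expected loss at coordinate $I$ is at most $2B/(n+1)$. This conditional experiment can be simulated from $n$ training pairs by inserting the test covariate at position $I$. Let $\widehat f$ return the fitted value there.
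\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exp}]
By scaling take $\tau=1$. Write $\ell=\ell_1$ and $S(x)=\sum_i\ell(x_i)$.

\step{Step A --- Curvature, including large residuals.}
With $\omega\sim N(0,1)$ we have $\ell(r)=1-\E_\omega\cos(\omega r)$. Hence
\[
\ell(\varepsilon_i+x)-\ell(\varepsilon_i)=e_i(x)+s_ih_i(x),
\]
where
\[
e_i(x)=\E_\omega\big[\cos(\omega\varepsilon_i)(1-\cos\omega x)\big],\qquad
h_i(x)=\tfrac12\{\ell(|\varepsilon_i|+x)-\ell(|\varepsilon_i|-x)\}.
\]
Always $|e_i(x)|\le\ell(x)$. Moreover,
\[
\E_\omega[\omega^2(1-\cos\omega x)]=\ell(x)+x^2e^{-x^2/2}\le3\ell(x).
\]
Since $\cos z\ge1-z^2/2$, it follows that $e_i(x)\ge(1-\frac32c^2)\ell(x)$ when $|\varepsilon_i|\le c$. Put $\xi_i=\mathbf 1\{|\varepsilon_i|\le c\}-\PP(|\varepsilon_i|\le c)$. Then, for $x\in\R^n$,
\[
\kappa S(x)-2\Big|\sum_i\xi_i\ell(x_i)\Big|\le\sum_ie_i(x_i)\le S(x).
\]

\step{Step B --- Uniform control.}
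The span of $\theta^*-V_j$ has dimension at most $D_j$. Apply Lemma~\ref{lem:process} on it, with $t+D_j$ in place of $t$, to $\sum_i\xi_i\ell(x_i)$. Apply it also, conditionally on the magnitudes, to $\sum_is_ih_i(x_i)$. We have $N(x)^2\le3S(x)+D_j$ by \eqref{eq:equiv}. Use \eqref{eq:L} with $p=\kappa$, and then Young's inequality. With probability at least $1-2e^{-t}$, for all $j$ and $x\in\theta^*-V_j$,
\[
2\Big|\sum_i\xi_i\ell(x_i)\Big|+\Big|\sum_is_ih_i(x_i)\Big|\le\frac\kappa2S(x)+R_j,
\qquad R_j=\frac{C_2}\kappa\{D_j+t+L(1/\kappa)\}.
\]
This defines $C_2$. On the same event,
\[
\frac\kappa2S(x)-R_j\le\sum_i\{\ell(\varepsilon_i+x_i)-\ell(\varepsilon_i)\}\le2S(x)+R_j .
\]

\step{Step C --- Optimality.}
The outliers change each value of the objective by at most $\no$. Compare $\widehat\theta$ with any $u\in V_k$. The penalty of $\widehat\theta$ cancels the term $C_2D_j/\kappa$ in its lower bound, so
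\[
\frac\kappa2S(\theta^*-\widehat\theta)\le2S(\theta^*-u)+2R_k+2\no+1 .
\]
Take the infimum over $k$ and $u$, and use \eqref{eq:equiv}. The bound for convex sets is \eqref{eq:K}, and the sparse bound follows from the definition of $K_c$.
\end{proof}

\end{document}
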